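# In-Context Emulation of Attention Needs Two Layers or Exponentially Many Heads

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that one frozen softmax attention layer needs exponentially many heads to run a single attention head described in its prompt. Hu et al. (2025) showed that two frozen layers can perform this task. We determine what the second layer is worth. Let tokens have dimension $d$, and let the target weights be bounded by a sufficiently large $B=\mathrm{poly}(d)$. With two layers, $3d+1$ heads suffice. With one layer and the same prompt, more than $2^{d-2}$ are necessary, already for two tokens and error $2/5$. This bound places no restriction on the emulator's weights, width or precision, and it allows an additional prefix of any length. For prefix tuning, the optimal number of heads is $B^{\Theta(d)}$. The same order is optimal over all weight encodings, provided the emulator's values stay below $2^{B^{1/4}}$. On long inputs, no feed-forward block removes the obstruction: a small layer produces identical head outputs on two inputs that the target separates by a constant.

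**Keywords:** In-Context Learning, Algorithm Emulation, Depth Separation, Prefix Tuning, Polynomial Method

## 1 Introduction

We show that the smallest depth at which frozen attention can be efficiently programmed to act as any attention head is two.

Hu et al. (2025) distinguish two modes of in-context emulation. A *task-specific* module stores an algorithm in its weights. A *prompt-programmable* module is frozen and receives those weights in its prompt. Their main theorem gives a prompt-programmable module for every single attention head. The target has one layer, while the emulator has two. Does programmability really cost a layer? Could more heads, a longer prompt or a feed-forward block replace it?

Existing work approaches these questions from two sides. One line studies the limits of prompting. For example, a prefix cannot change the relative attention that a given head pays to data tokens (Petrov et al., 2024a). This leaves open whether a prompt can combine many frozen heads into a new one, and we show that it can. The other line proves lower bounds for one attention layer. Those bounds restrict rank, precision or the readout, or they concern targets that one head cannot compute. Here every target is itself one head, and the difficulty comes only from freezing the emulator.

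**Contributions.**

- **An Exponential Depth Separation.** With the prompt of Hu et al., one layer needs more than $2^{d-2}$ heads, whatever its weights (Theorem 3.1). Two layers need only $3d+1$ (Proposition 4.2).
- **The Optimal One-Layer Size.** The optimal number of heads is $B^{\Theta(d)}$ for prefix tuning. The same holds for arbitrary prompts when the emulator's values are at most $2^{B^{1/4}}$ (Corollary 4.1.1).
- **A Lower Bound Against Every Readout.** On $n$ tokens, one layer followed by an arbitrary token-wise function needs exponentially many heads or value width $\Omega(\sqrt n)$. Without positional codes, the width bound is $\Omega(n)$ (Theorem 3.3).

**Organization.** Section 2 fixes the model. Sections 3 and 4 state the lower and upper bounds. Section 5 outlines the arguments, and Appendix B contains complete proofs.

**Related Work.** Appendix A compares our results with earlier ones and credits the techniques.

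**Notations.** Tokens are columns, and $\mathrm{Softmax}$ acts on each column. We write $\|\cdot\|_\infty$ for the largest absolute entry and $\odot$ for the entrywise product. Throughout, $d\ge3$, $n\ge2$ and $B\ge1$. The symbol $d_0$ denotes a sufficiently large absolute constant.

## 2 Preliminaries: Targets, Prompts and Emulators

**Definition 2.1 (Target Head).** A target is a triple $W=(W_K,W_Q,W_V)$ of $d\times d$ matrices with entries in $[-B,B]$. On an input $X\in[-1,1]^{d\times n}$, it computes
$$\mathrm{Attn}_W(X)=W_VX\,\mathrm{Softmax}\big((W_KX)^\top W_QX\big).$$

**Definition 2.2 (Prompt).** The prompted input is
$$Z=\big[\,P(W)\quad EX+C(W)\,\big].$$
Here $E\in\mathbb R^{d'\times d}$ is a fixed embedding, and $d'$ is arbitrary. The *prefix* $P(W)$ has any finite number of columns. The *code* $C(W)\in\mathbb R^{d'\times n}$ is written into the data tokens. Both are arbitrary functions of $W$.

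The prompt has *degree $D$* if the entries of $C(W)$ are polynomials of degree at most $D$ in the entries of $W$. This imposes no condition on the prefix.

Degree $0$ is prefix tuning with arbitrary additive positional codes. The prompt $[X;W_{\rm in};I_n]$ of Hu et al. (2025, Definition 4.1) has degree $1$. Its $i$-th column is $(x_i,(i-1)w,w,e_i)$, where $w$ lists the entries of $W$.

**Definition 2.3 (One-Layer Emulator).** A one-layer emulator consists of a prompt and a layer
$$Z\mapsto\sum_{h=1}^H V_hZ\,\mathrm{Softmax}(Z^\top A_hZ),$$
whose real matrices $A_h,V_h$ do not depend on $W$. Its *error* is the supremum, over $W$ and $X$, of the $\|\cdot\|_\infty$ distance between its last $n$ columns and $\mathrm{Attn}_W(X)$. Its *value size* is $M=\sup_{h,W,X}\|V_hZ\|_\infty$.

The emulator may depend on $d$, $n$ and $B$. As in standard attention, tokens interact only through the softmax. We exclude the token-mixing linear maps that Hu et al. allow in some constructions. Their Theorem 4.1 does not use such maps.

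## 3 Limits of One-Layer In-Context Emulation

### 3.1 Attention-Only Emulators

Our first theorem makes no assumption on the frozen layer.

**Theorem 3.1 (Head Lower Bound with Unrestricted Weights).** In each of the following cases, every one-layer emulator with error at most $2/5$ has more than $H^\star$ heads.

| Case | Prompt | Range of parameters | $H^\star$ |
|---|---|---|---|
| (i) | degree $D\ge1$ | $B\ge10^4(D+3)^6d^5$ | $(1+1/D)^{d-2}$ |
| (ii) | degree $0$ | $d\ge d_0,\ B\ge d^{10}$ | $B^{(d-2)/8}$ |
| (iii) | arbitrary | $d\ge d_0,\ B\ge d^{10}$ | $B^{1/4}$ |

*Proof.* Section 5.1 gives an outline and Appendix B.1 the details. ∎

Case (i) gives $2^{d-2}$ for the prompt of Hu et al. Case (iii) gives $2^{d/4}$ for every prompt when $B=2^d$. The hard targets have outputs in $[0,1]$, where a constant already achieves error $1/2$.

For arbitrary prompts, the bound becomes much stronger unless the heads use very large values.

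**Theorem 3.2 (Head Lower Bound for Arbitrary Prompts).** Let $d\ge d_0$ and $B\ge d^{10}$. Every one-layer emulator with error at most $2/5$ and value size $M\le2^{B^{1/4}}$ has more than $B^{d/300}$ heads.

*Proof.* See Appendix B.2. ∎

### 3.2 Emulators with an Arbitrary Readout

We now let $V_h$ have any number $m_h\ge1$ of rows, and we keep the head outputs separate. The *value width* is $m=\sum_hm_h$. A *readout* is any function of the head outputs at a position, the token at that position, and $W$. It need not be continuous, so it covers feed-forward networks of every size.

**Theorem 3.3 (Exact Collisions).** In any case of Theorem 3.1, suppose that $H\le H^\star$ and $n\ge144m^2$. Then there are a target $W$ and inputs $X,X'$ with the same last token such that, at the last position,

1. every frozen head has exactly the same output on $X$ and $X'$;
2. $\mathrm{Attn}_W(X)$ and $\mathrm{Attn}_W(X')$ differ by more than $1/25$ in one coordinate.

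Hence every readout has error above $1/50$. If all columns of $C(W)$ are equal for each $W$, then $n\ge20m$ suffices.

*Proof.* Section 5.2 gives an outline and Appendix B.3 the details. ∎

A polynomial relation between $n$ and $m$ is necessary. With positional codes, $n$ heads of total value width $nd$ can copy the whole input to the readout, to any accuracy.

**Remark 3.1 (Masks and Residuals).** The proofs inspect only the last position and hold its token fixed. All three theorems therefore allow causal masks and residual connections.

## 4 In-Context Emulation with One and Two Layers

One layer does suffice if it has enough heads. The prefix switches frozen heads on and off according to the query.

**Theorem 4.1 (One-Layer Emulation).** For $0<\epsilon\le1$, there is a one-layer emulator with error at most $\epsilon$ and $(dB/\epsilon)^{O(d)}$ heads. It has a degree-$0$ prompt, $(d+1)^2$ prefix tokens and value size at most $B$.

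*Proof.* See Appendix B.4. ∎

Combining this with Theorems 3.1(ii) and 3.2 gives the optimal order.

**Corollary 4.1.1 (Optimal Head Count).** Let $d\ge d_0$, $B\ge d^{10}$ and $1/B\le\epsilon\le2/5$. Among one-layer emulators with degree-$0$ prompts, the least number of heads achieving error $\epsilon$ is $B^{\Theta(d)}$. The same holds among those with arbitrary prompts and $M\le2^{B^{1/4}}$.

For comparison, we record a version of the two-layer theorem of Hu et al. whose head count does not depend on $\epsilon$ or $B$. It replaces their interpolation step by the known linearization of softmax (Giannou et al., 2023).

**Proposition 4.2 (Two-Layer Emulation).** For every $\epsilon>0$, two frozen attention layers emulate all targets to error $\epsilon$ from the prompt of Hu et al. They use $3d+1$ heads and total value width $4d$.

*Proof.* See Appendix B.5. ∎

## 5 Proof Sketches

### 5.1 Proof Sketch for Theorem 3.1

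**Step 1: Reduction to Ridge Functions.** Fix the target and the query, and vary a key token. Each frozen head is then nonlinear along only one direction. The prefix changes the head's profile along this direction, but not the direction itself.

**Step 2: A Degree Gap.** The target's direction is the *product* $W_K^\top W_Qq$, where $q$ is the query. A frozen head's direction is a *sum* of a query term and a code term. For polynomial codes, a dimension count gives a polynomial that vanishes on all frozen directions but not identically on the target direction.

**Step 3: Choosing the Hard Instance.** We choose the target and query that maximize the absolute value of this polynomial on the target direction. Markov's inequality then bounds its derivatives relative to its value. This is why the size of the emulator's weights plays no role.

**Step 4: Error Bound.** The square of the polynomial, read as a differential operator, annihilates every head. Consequently, an average of the emulator is close to a low-degree polynomial in the target's logit. Such a polynomial cannot follow the target's sharp transition.

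### 5.2 Proof Sketch for Theorem 3.3

**Step 1: Collision in Expectation.** By duality, two distributions of key tokens contribute equally to all frozen numerators and denominators, but differently to the target.

**Step 2: Exact Collision.** Shapley–Folkman rounding turns these distributions into actual sequences, leaving an error from a few tokens. We choose a norm in which each token is small compared with the whole sum. Brouwer's theorem then removes the error.

## 6 Discussion and Conclusion

The extra layer in the construction of Hu et al. is necessary for a frozen emulator of polynomial size.

**Mechanism.** The target logit multiplies three things: the key, the weights and the query. A frozen logit is only bilinear in its input. Two layers can perform the multiplications in sequence, whereas our one-layer construction tabulates the possible directions. Corollary 4.1.1 shows that tabulation is optimal in its two settings, up to the constant in the exponent.

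**Limitations.** One regime remains open. For non-polynomial codes combined with values above $2^{B^{1/4}}$, we prove only $H>B^{1/4}$. For degree-$1$ prompts, unrestricted weights and polynomial $B$, our bounds are $2^{d-2}$ and $2^{O(d\log d)}$. Errors are worst-case, as in Hu et al., and the constants are far from practical. We do not treat layer normalization before attention.

# Appendix

## A Related Work

### A.1 Core Related Work

**Programmable Transformers.** Hu et al. (2025) introduce the emulation problem studied here and give two-layer constructions. Liu et al. (2026) construct fixed universal Transformers with the same depth and head count as the target. They let the embedding $E$ depend on the target, so the weights multiply the data before attention begins. Our results give an exponential gap between that form of programming and prompting.

**Limits of Prompting.** Petrov et al. (2024a) observe the invariance behind Step 1 of Section 5.1. Wang et al. (2023) and Meyer et al. (2025) exhibit tasks that prompts cannot teach to one-layer models. The multi-head theorem of Meyer et al. requires $H^2+2H$ to be smaller than the embedding dimension. In the positive direction, Petrov et al. (2024b) and Hsu and Lai (2026) prove universal approximation through long prompts. Our bounds cover exponentially many heads and every prompt length.

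**One-Layer Lower Bounds.** Amsel et al. (2024) prove exponential head bounds for low-rank heads in a high-accuracy regime. Our bounds allow full rank and hold at constant error. With unrestricted weights, Rajaraman et al. (2026) obtain linear head bounds for explicit Boolean functions, and exponential bounds for almost all Boolean functions by counting. Our target is explicit but has real inputs, so we do not settle their question about explicit Boolean functions.

Bounds that allow a feed-forward block typically limit precision (Sanford et al., 2024) or the complexity of the readout (Kozachinskiy, 2024; Hsu, 2026). Theorem 3.3 limits neither.

### A.2 Broader Discussion

**Approximation and Algebra.** Annihilating ridge functions with differential operators is classical; see Lin and Pinkus (1993). Eldan and Shamir (2016) use ridge structure to separate depths without weight bounds. Our dimension count is in the spirit of Dvir (2009) and of the shifted partial derivatives of Kayal (2012). The rectangle argument in Lemma B.4 is standard in communication complexity (Babai et al., 1992).

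**Collisions.** Wagstaff et al. (2022) and Syed et al. (2026) use topological collisions to bound the width of pooling models that approximate *all* continuous symmetric functions. Our collisions must be separated by one attention head. Lemma B.5 builds on Shapley–Folkman rounding (Starr, 1969). Related topological rounding appears in the work of Kane (2015) on designs.

## B Proofs of Main Text

We use Brouwer's fixed-point theorem and the following standard facts.

- **Markov.** A polynomial $\varphi$ of degree at most $K$ satisfies $\sup|\varphi'|\le(2K^2/L)\sup|\varphi|$ on an interval of length $L$.
- **Schwartz–Zippel.** A nonzero polynomial of degree $k$ vanishes with probability at most $k/N$ when its variables are independent and uniform on an $N$-element set.
- **Auerbach.** Every norm on $\mathbb R^\mu$ admits functionals $\ell_1,\dots,\ell_\mu$ of dual norm $1$ with $\|x\|\le\sum_j|\ell_j(x)|$.
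- **Knaster–Tarski.** A monotone self-map of a complete lattice has a fixed point.
- **Hoffman.** The nonempty fibers of a linear map on a polytope vary continuously in the Hausdorff metric.
- **Hobby–Rice.** For an integrable $\mathbb R^\mu$-valued function on an interval, at most $\mu$ cuts produce pieces that can be split into two groups with equal integrals.

**Hard Instances.** Put $r=d-2$, and index token coordinates by $\star,0,1,\dots,r$. An *instance* is a triple $a,b,c\in[-1,1]^r$. It defines the target
$$W_Kx=B(0,x_0,a_1x_1,\dots,a_rx_r),\qquad W_Qx=B\Big(0,x_\star,\frac{b_1x_1}{3r},\dots,\frac{b_rx_r}{3r}\Big),\qquad W_Vx=x_\star e_\star,$$
and the query $q=(1,0,c)$. Let $\xi=a\odot b\odot c/(3r)$, so that $\|\xi\|_1\le1/3$. The target logit of a key $x$ against $q$ is $B^2(x_0+\sum_i\xi_ix_i)$.

For $|t|\le B^2/3$ and $u\in[-1,1]^r$, define the *probe*
$$x(t,u)=\big(0,\ t/B^2+\xi^\top(c-u),\ u\big)\in[-1,1]^d.$$
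Its target logit exceeds that of $q$ by exactly $t$. Fill the first $n_1=\lfloor n/2\rfloor$ positions with probes $x(t_i,u_i)$, and the other $n_0=n-n_1$ with $q$. At the last position, the $\star$-coordinate of the target is
$$\frac{n_0}{n_0+\sum_{i\le n_1}e^{t_i}}.\tag{B.1}$$

**Frozen Heads on These Inputs.** Let $y_h=(y_{h0},y_h')\in\mathbb R\times\mathbb R^r$ consist of coordinates $0,\dots,r$ of
$$E^\top A_h\big(Eq+C(W)e_n\big).\tag{B.2}$$
At the last position, head $h$ gives a probe the logit $\nu_h^\top(t,u)$ plus a position-dependent constant, where
$$\nu_h=\big(y_{h0}/B^2,\ y_h'-y_{h0}\xi\big).$$
The probe's value is affine in $(t,u)$. Prefix tokens and copies of $q$ contribute only constants.

Let $\mathcal F_h$ be the span of the functions $\phi(t,u)\,\psi(\nu_h^\top(t,u))$ with $\phi$ affine and $\psi$ smooth. Put $\mathcal F=\sum_h\mathcal F_h$. These spaces contain the constants, and two facts follow from the softmax formula.

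- **(F1)** The contribution of one probe to any softmax numerator or denominator has coordinates in $\mathcal F$.
- **(F2)** If all probes equal $x(t,u)$, the output of head $h$ has coordinates in $\mathcal F_h$.

**Monic Forms.** A *monic form* of degree $K$ is a homogeneous polynomial
$$p(\tau,\omega)=\sum_{|\alpha|\le K}c_\alpha\tau^{K-|\alpha|}\omega^\alpha,\qquad c_0=1,$$
in $\tau\in\mathbb R$ and $\omega\in\mathbb R^r$. The quantity $\|p\|_\lambda=\sum_\alpha|c_\alpha|\lambda^{|\alpha|}$ is submultiplicative. Write $p(\partial)=p(\partial_t,\partial_u)$. For a generator of $\mathcal F_h$,
$$p(\partial)(\phi\psi)=\phi\,p(\nu_h)\,\psi^{(K)}+\big(\nabla\phi^\top\nabla p(\nu_h)\big)\psi^{(K-1)}.\tag{B.3}$$
Thus $p(\partial)$ annihilates $\mathcal F_h$ whenever $p$ and $\nabla p$ vanish at $\nu_h$.

Call a function $g:I\to[0,1]$ *steep* if its values at two points at distance $6$ differ by at least $0.9$.

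**Lemma B.1 (Annihilated Functions Miss Steep Transitions).** Let $K\ge2$, let $I$ be a closed interval of length $L=200K^2$, and put $\Omega=I\times[-1,1]^r$. Let $F=\sum_jF_j$, where each $F_j$ is smooth and $p_j(\partial)F_j=0$ for a monic form $p_j$ of degree $K$. Suppose that
$$\sum_j\big(\|p_j\|_{KL}-1\big)\sup_\Omega|F_j|\le\tfrac1{50}.$$
Then $\sup_\Omega|F(t,u)-g(t)|>2/5$ for every steep $g$.

*Proof.* Let $U\in[-1,1]^r$ have independent coordinates, each a sum of $K$ independent uniform variables on $[-1/K,1/K]$. Fix $j$, let $c_\alpha$ be the coefficients of $p_j$, and put
$$G_\alpha(t)=\mathbb E\,\partial_u^\alpha F_j(t,U).$$
Integrating one derivative against one uniform summand gives a difference of two values, multiplied by $K/2$. Hence $|G_\alpha|\le K^{|\alpha|}\sup_\Omega|F_j|$ on $I$ for $|\alpha|\le K$.

Let $J$ denote integration from the left endpoint of $I$. It has operator norm at most $L$. The $K$-th derivative of $\sum_\alpha c_\alpha J^{|\alpha|}G_\alpha$ is $\mathbb E\,p_j(\partial)F_j(t,U)=0$. This sum is therefore a polynomial of degree below $K$. Its distance from $G_0$ is at most $(\|p_j\|_{KL}-1)\sup_\Omega|F_j|$.

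Summing over $j$ gives a polynomial $\varphi$ of degree below $K$ within $0.02$ of $\mathbb EF(t,U)$. If the conclusion fails, then $|\varphi-g|\le0.42$ on $I$. So $|\varphi-\frac12|\le0.92$, and Markov's inequality gives $|\varphi'|\le0.0092$. Over distance $6$, the polynomial changes by at most $0.0552$. Steepness forces a change of at least $0.9-0.84=0.06$, a contradiction. ∎

A *certificate* for an instance is a monic form $p$ of some degree $k\ge1$ such that
$$p(\nu_h)=0\ \text{ for all }h,\qquad\|p\|_{1600k^3}\le1.004,\qquad2400k^2\le B^2.$$

**Lemma B.2 (Certificates Imply Hardness).** Suppose an instance has a certificate of degree $k$. Let $I$ have length $L=800k^2$, which is at most $B^2/3$. Then $\sup_\Omega|F-g|>2/5$ for all $F\in\mathcal F$ and all steep $g$.

*Proof.* Otherwise $\sup_\Omega|F|\le1.4$. By (B.3), $p^2(\partial)F=0$. With $K=2k$, we have $KL=1600k^3$ and $\|p^2\|_{KL}\le1.01$. Lemma B.1, applied with one summand, gives a contradiction. ∎

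### B.1 Proof of Theorem 3.1

**Lemma B.3 (Certificates for Polynomial Prompts).** Let the prompt have degree $D\ge0$, and put $s=D+2$. Suppose that an integer $k\ge1$ satisfies
$$H\binom{Dk+sr}{r}<s^r\binom{k+r}{r},\qquad B^2\ge10^8r^2s^5k^7.\tag{B.4}$$
Then some instance has a certificate of degree $k$.

*Proof.* **Step 1: A Family of Instances.** Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kinds. With $\zeta=\cos(\pi/2s)$, factor
$$T_s(z)=(z-\zeta)(z+\zeta)S(z).$$
The polynomial $S$ has degree $D$. It is a second divided difference of $T_s$, so $|S|\le\sup|T_s''|\le s^4$ on $[-1,1]$.

For $z\in[-1,1]^r$, take
$$a_i=(z_i-\zeta)/2,\qquad b_i=(z_i+\zeta)/2,\qquad c_i=S(z_i)/s^4.$$
Then $\xi_i=\kappa T_s(z_i)$, where $\kappa=1/(12rs^4)$. The target is affine in $z$, and the query has degree $D$. By (B.2), each $y_h(z)$ is a polynomial map of degree at most $D$.

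**Step 2: Dimension Count.** Consider the polynomials
$$R(y_0,y';z)=\sum_{|\alpha|\le k}\ \sum_{\beta\in\{0,\dots,s-1\}^r}c_{\alpha\beta}\,y_0^{k-|\alpha|}(y'/\kappa)^\alpha z^\beta.$$
They have $s^r\binom{k+r}r$ coefficients. Each $R(y_h(z);z)$ has total degree at most $Dk+(s-1)r$. Making it identically zero imposes at most $\binom{Dk+sr}r$ linear conditions. By (B.4), some nonzero $R$ meets these conditions for all $h$.

Put $f(z)=R(1,\xi(z);z)$. The univariate polynomials $T_s(z)^jz^l$ with $0\le l<s$ have distinct degrees. Their tensor products are therefore linearly independent, and $f\ne0$. Choose the instance $z^*$ that maximizes $|f|$ on $[-1,1]^r$.

**Step 3: Derivative Bounds.** On univariate polynomials of degree below $s(k+1)$, define a linear operator by
$$\mathcal D(T_s^jz^l)=jT_s^{j-1}z^l,\qquad0\le j\le k,\quad0\le l<s.$$
We have $T_{sj}=T_j(T_s)$. For $0<l<s$, with $U_{-1}=0$, we also have
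$$T_{sj+l}=U_j(T_s)\,T_l-U_{j-1}(T_s)\,T_{s-l}.$$
Indeed, both sides agree for $j=0,1$ and satisfy the recurrence $v_{j+1}=2T_sv_j-v_{j-1}$.

Since $|U_j|\le j+1$ on $[-1,1]$, Markov's inequality gives $|\mathcal DT_{sj+l}|\le4k^3$. There are at most $2sk$ Chebyshev coefficients, each bounded by twice the supremum norm. Hence $\mathcal D$ has operator norm at most $16sk^4$. Applying it one variable at a time yields
$$|\mathcal D^\alpha f(z^*)|\le(16sk^4)^{|\alpha|}\,|f(z^*)|.$$

**Step 4: The Certificate.** With $\xi=\xi(z^*)$, Taylor's formula gives
$$p(\tau,\omega):=\frac{R(\tau,\ \tau\xi+\omega/B^2;\ z^*)}{f(z^*)}=\sum_{|\alpha|\le k}\frac{\mathcal D^\alpha f(z^*)}{f(z^*)}\cdot\frac{\tau^{k-|\alpha|}\omega^\alpha}{\alpha!\,(\kappa B^2)^{|\alpha|}}.$$
This form is monic. By homogeneity, $p(\nu_h)$ is a multiple of $R(y_h(z^*);z^*)=0$. Finally,
$$\|p\|_{1600k^3}\le\exp\Big(\frac{r\cdot16sk^4\cdot1600k^3}{\kappa B^2}\Big)=\exp\Big(\frac{307200\,r^2s^5k^7}{B^2}\Big)\le1.004.$$
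The condition $2400k^2\le B^2$ also follows from (B.4). ∎

**Lemma B.4 (Misalignment for Arbitrary Prompts).** Let $d\ge d_0$, $B\ge d^{10}$ and $H\le B^{d/300}$. For every prompt, there is an instance in which each $\nu_h$ is a zero of a linear form
$$\ell_h=\tau-\gamma_h\omega_{i_h},\qquad|\gamma_h|\le\gamma:=288B^{-1.1}.$$

*Proof.* Put $N=\lfloor B^{1/10}\rfloor$ and $\delta=1/(288rN^8)$. Take $b=(1,\dots,1)$, and draw $a,c$ independently and uniformly from $\{1/N,\dots,N/N\}^r$. Call head $h$ *aligned* at $(a,c)$ if
$$\|y_h'-y_{h0}\xi\|_\infty<\delta|y_{h0}|.$$
Fix $h$, and let $\rho$ be the probability of alignment. Draw independent copies $a',c'$. Two applications of Cauchy–Schwarz show that $h$ is aligned at all four pairs in $\{a,a'\}\times\{c,c'\}$ with probability at least $\rho^4$.

Suppose this happens. By (B.2), $y_h$ is a function of $a$ plus a function of $c$. Its alternating sum over the four pairs is zero. Let $w\in\mathbb R^4$ list the four values of $y_{h0}$ with these alternating signs. Let $\Xi$ be the integer $r\times4$ matrix with rows
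$$N^2(a_ic_i,\ a_i'c_i,\ a_ic_i',\ a_i'c_i').$$
Alignment gives $\|\Xi w\|_\infty<3rN^2\delta\|w\|_1$.

If a $4\times4$ submatrix of $\Xi$ were invertible, its inverse would have entries of size at most $6N^6$. This would give
$$\|w\|_1\le96N^6\|\Xi w\|_\infty<\|w\|_1.$$
So all $4\times4$ minors vanish.

Each minor is a nonzero polynomial of degree $8$, because tensor products of vectors in $\mathbb R^2$ span $\mathbb R^4$. Disjoint blocks of four rows are independent. Schwartz–Zippel therefore gives $\rho^4\le(8/N)^{\lfloor r/4\rfloor}$.

For $d\ge d_0$, we have $N/8\ge B^{1/12}$ and $\lfloor r/4\rfloor\ge d/6$. Thus $\rho\le B^{-d/288}<1/H$, and some instance has no aligned head. In that instance, the first coordinate of each $\nu_h$ is at most $1/(\delta B^2)\le\gamma$ times the largest of the others, in absolute value. This supplies $\ell_h$. ∎

*Proof of Theorem 3.1.* Suppose that $H\le H^\star$. We first find an instance with a certificate.

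In case (i), take $k=(D+3)r$. Then
$$\frac{s^r\binom{k+r}r}{\binom{Dk+sr}r}=\prod_{j=1}^r\frac{(D+2)(k+j)}{Dk+(D+1)r+j}>\Big(\frac{D+1}D\Big)^r.$$
For each factor, the inequality reduces to $(D-1)r+(D^2+D-1)j>0$. Also $r^2s^5k^7\le(D+3)^{12}d^{10}$. So Lemma B.3 applies.

In case (ii), take $k=\lfloor B^{1/4}\rfloor$. The same ratio exceeds $(k/2r)^r\ge B^{r/8}$, and $r^2k^7\le B^{1.95}$. Lemma B.3 applies for $d\ge d_0$.

In case (iii), take $p=\prod_h\ell_h$ from Lemma B.4. Its degree is $k=H\le B^{1/4}$. For $d\ge d_0$,
$$\|p\|_{1600k^3}\le\exp(1600\gamma k^4)\le1.004,$$
so $p$ is a certificate.

Now make all probes equal, and take $I=[-L/2,L/2]$. By (B.1), the target is $g(t)=n_0/(n_0+n_1e^t)$. Its values at $\ln(n_0/n_1)\pm3$ differ by $\tanh(3/2)>0.9$, so it is steep. By (F2) and Lemma B.2, the error exceeds $2/5$. ∎

### B.2 Proof of Theorem 3.2

Suppose that $H\le B^{d/300}$, and take the instance from Lemma B.4. Put $K=\lfloor2B^{1/4}\rfloor$ and $L=200K^2$. For $d\ge d_0$, we have $L\le B^2/3$ and $\gamma KL\le1/8$. The monic form
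$$p_h=\tau^K-K\tau(\gamma_h\omega_{i_h})^{K-1}+(K-1)(\gamma_h\omega_{i_h})^K$$
is divisible by $\ell_h^2$. By (B.3), it annihilates $\mathcal F_h$. Moreover,
$$\|p_h\|_{KL}-1\le2K\,8^{1-K}\le2^{-K}.$$

With all probes equal, let $F_h\in\mathcal F_h$ be the $\star$-coordinate of head $h$. It is a convex combination of values, so $|F_h|\le M$. Since $d\le B^{1/10}$,
$$HM2^{-K}\le2B^{d/300}\,2^{-B^{1/4}}\le\tfrac1{50}.$$
Lemma B.1, with the steep function from the preceding proof, shows that the error exceeds $2/5$. ∎

### B.3 Proof of Theorem 3.3

**Lemma B.5 (Exact Shapley–Folkman Rounding).** Let $\Delta_1,\dots,\Delta_N\subset\mathbb R^\mu$ be compact and path-connected, with $0\in\Delta_i=-\Delta_i$. Suppose that $v\in\operatorname{conv}\Delta_i$ for all $i$, and that $N\ge8\mu^2$. Then
$$\tfrac N4v\in\Delta_1+\dots+\Delta_N.$$

*Proof.* Put $T=4\mu$. Fix $\delta>0$, and let $\mathbb B$ be the closed Euclidean ball of radius $\delta$ about $0$.

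**Step 1: Choosing a Norm.** For a symmetric convex body $G$, let $\Delta_i(G)$ be the set of points joined to $0$ by a path in $\Delta_i\cap G$. This set is symmetric. Put $\mathcal Z(G)=\sum_i\operatorname{conv}\Delta_i(G)$. The map
$$G\mapsto\mathbb B+T^{-1}\overline{\mathcal Z(G)}$$
is monotone on the complete lattice of symmetric compact convex sets between $\mathbb B$ and $\mathbb B+T^{-1}\sum_i\operatorname{conv}\Delta_i$. Let $G$ be a fixed point, and let $\|\cdot\|_G$ be its norm.

Let $\mathcal J=\{i:\Delta_i\not\subset G\}$. For $i\in\mathcal J$, follow a path in $\Delta_i$ from $0$ until it first meets the boundary of $G$. This gives $v_i\in\Delta_i(G)$ with $\|v_i\|_G=1$. Every signed sum of the $v_i$ lies in $\mathcal Z(G)\subset TG$. Auerbach's functionals give
$$|\mathcal J|\le\sum_{j=1}^\mu\sum_{i\in\mathcal J}|\ell_j(v_i)|\le\mu T\le N/2.$$
For $i\notin\mathcal J$, we have $\Delta_i(G)=\Delta_i$. Hence $\frac N2v\in\mathcal Z(G)$.

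Choose finite sets $S_i\subset\Delta_i(G)$ such that the polytope $Y=\sum_i\operatorname{conv}S_i$ contains $\frac N2v$ and satisfies $\overline{\mathcal Z(G)}\subset Y+\mathbb B$. Then
$$TG\subset Y+(T+1)\mathbb B.\tag{B.5}$$

**Step 2: Continuous Rounding.** Let $\Pi$ be the product of the probability simplices on the sets $S_i$. Define $\pi:\Pi\to Y$ by $\pi(\theta)=\sum_i\sum_{s\in S_i}\theta_{is}s$.

The edges of the fibers of $\pi$ have finitely many directions, since each direction is determined by a face of $\Pi$. Choose a linear functional that is nonconstant along all of them. It has a unique minimizer $\theta(y)$ on each fiber $\pi^{-1}(y)$. By Hoffman's fact, $\theta(y)$ is continuous in $y$.

This minimizer is a vertex of its fiber, so it lies in a face of $\Pi$ of dimension at most $\mu$. Thus at most $\mu$ of the distributions $\theta_i(y)$ are not point masses.

For each $s\in S_i$, choose a path $\gamma_{is}:[0,1]\to\Delta_i(G)$ from $0$ to $s$. Define $g_i(\theta_i)=\gamma_{is}(2\theta_{is}-1)$ if some $\theta_{is}>1/2$, and $g_i(\theta_i)=0$ otherwise. This map is continuous and sends the point mass at $s$ to $s$. Therefore
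$$\Gamma(y)=\sum_ig_i(\theta_i(y))\in\sum_i\Delta_i$$
is continuous in $y$. Each index that is not a point mass contributes an element of $2G$ to $y-\Gamma(y)$, and the other indices contribute zero. By (B.5),
$$y-\Gamma(y)\in2\mu G\subset\tfrac12Y+T\mathbb B.$$

**Step 3: Removing the Error.** Since $\frac N4v\in\frac12Y$, the map $y\mapsto\frac N4v+y-\Gamma(y)$ sends $Y$ into $Y+T\mathbb B$. Compose it with the nearest-point projection onto $Y$. A Brouwer fixed point satisfies $\|\Gamma(y)-\frac N4v\|_2\le T\delta$. Since $\delta$ is arbitrary and $\sum_i\Delta_i$ is compact, the lemma follows. ∎

*Proof of Theorem 3.3.* Appendix B.1 supplies an instance with a certificate, without using the matrices $V_h$. Take $L$ as in Lemma B.2 and $\Omega=[-L,0]\times[-1,1]^r$.

Let $\Phi_i:\Omega\to\mathbb R^{m+H}$ list the contributions of probe $i$ to all softmax numerators and denominators. Put
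$$\Psi_i=(\Phi_i,e^t),\qquad\Delta_i=\Psi_i(\Omega)-\Psi_i(\Omega),\qquad v=(0,\dots,0,\tfrac45).$$
Each $\Delta_i$ is compact, path-connected and symmetric, and contains $0$. The ambient dimension is $\mu=m+H+1\le3m$.

We claim that $v\in\operatorname{conv}\Delta_i$. Otherwise, separation gives $(\ell,\ell_0)$ such that $\ell^\top\Phi_i+\ell_0e^t$ has oscillation less than $\frac45\ell_0$ on $\Omega$. In particular, $\ell_0>0$. By (F1), $e^t$ is then within $2/5$ of an element of $\mathcal F$. Since $e^t$ is steep on $[-L,0]$, this contradicts Lemma B.2.

If $n\ge144m^2$, then $n_1\ge8\mu^2$, and Lemma B.5 gives
$$\tfrac{n_1}4v\in\Delta_1+\dots+\Delta_{n_1}.\tag{B.6}$$
This describes two sequences of probes with identical frozen numerators and denominators. Their sums $\sum_ie^{t_i}$ lie in $[0,n_1]$ and differ by $n_1/5$. By (B.1), the target outputs differ by at least $n_0n_1/(5n^2)>1/25$.

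**Equal Columns.** Now all $\Psi_i$ equal one map $\Psi$, and all $\Delta_i$ equal one set $\Delta$. Write $\Delta^{(j)}$ for its $j$-fold sum. An element of $\Delta^{(j)}$ is the integral of the derivative of $\Psi$ along $j$ segments in $\Omega$.

Concatenate their parameter intervals and apply Hobby–Rice. This yields at most $j+\mu$ subsegments in two groups, each group carrying half the integral. Taking the smaller group with $j=3\mu+2$ gives
$$\tfrac12\Delta^{(3\mu+2)}\subset\Delta^{(2\mu+1)}.\tag{B.7}$$

Fix $v_0,\dots,v_\mu\in\Delta$. We claim that $\sum_j\theta_jv_j\in\Delta^{(2\mu+1)}$ whenever all $\theta_j\in[0,1]$. For dyadic coefficients, write $\theta_j=(\varepsilon_j+\theta_j')/2$ with $\varepsilon_j\in\{0,1\}$. Then use (B.7) and induction on the number of binary digits. The general case follows by compactness.

By Carathéodory's theorem, $\frac{n_1}4v$ is a nonnegative combination of $\mu+1$ points of $\Delta$, with total weight $n_1/4$. The integer parts of the weights use at most $n_1/4$ summands. The fractional parts use at most $2\mu+1\le7m$. If $n\ge20m$, the total is at most $n_1$. So (B.6) holds, and the conclusion follows as before. ∎

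### B.4 Proof of Theorem 4.1

For $\theta\in\mathbb R^d$, put $\bar x(\theta)=X\,\mathrm{Softmax}(X^\top\theta)$. At a query $x$, the target is $W_V\bar x(y)$, where $y=W_K^\top W_Qx$ and $\|y\|_\infty\le d^2B^2$. The Jacobian of $\bar x$ is a covariance matrix with entries in $[-1,1]$. Hence
$$\|\bar x(\theta)-\bar x(y)\|_\infty\le d\,\|\theta-y\|_\infty.$$

**Step 1: A Grid of Directions.** Put $\delta=\epsilon/(3d^2B)$. Let $\Theta$ consist of the points $\theta\in\delta\mathbb Z^d$ with $\|\theta\|_\infty\le d^2B^2+\delta$. For $\theta\in\Theta$, put $v=(y-\theta)/\delta$, $v_0=0$, and
$$\phi_\theta=\min_{0\le k,k'\le d}(1-v_k+v_{k'}).$$
The positive part $\phi_\theta^+$ is the probability that $\lfloor y/\delta+U\mathbf 1\rfloor=\theta/\delta$, for a scalar $U$ uniform on $[0,1)$. These weights sum to $1$, and at most $d+1$ are nonzero. A nonzero weight implies $\|y-\theta\|_\infty<\delta$. Therefore $\sum_\theta\phi_\theta^+W_V\bar x(\theta)$ is within $\epsilon/3$ of the target.

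**Step 2: Gated Heads.** Put $Q=\lceil3d(d+1)B/\epsilon\rceil$. Use one head for each $\theta\in\Theta$, matrix entry $(i,j)$, sign $\sigma$, and level $l\in\{1,\dots,Q\}$. This head gives a data token $x'$ the logit $\theta^\top x'$ and the value $\sigma(B/Q)x'_je_i$.

Index the prefix tokens by pairs $(k,k')$. The head gives them value $0$ and logits
$$\beta\Big(l-\tfrac12-Qw(1-v_k+v_{k'})\Big),\qquad w=\max\{0,\sigma(W_V)_{ij}/B\}.$$
These logits are affine in the query $x$. To realize them, embed data tokens as $(x,1,0)$. Prefix tokens are zero in the first $d+1$ rows and store the affine coefficients in rows reserved for each head. The frozen matrices then do not depend on $W$.

**Step 3: Error Bound.** The head outputs $\lambda_l\,\sigma(B/Q)\bar x_j(\theta)e_i$, where $\lambda_l$ is its total attention on data tokens. Its largest prefix logit is $\beta(l-\frac12-Qw\phi_\theta)$. As $\beta\to\infty$, uniformly in $X$ and $W$,
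$$\lambda_l\to1\ \text{ if }\ l\le Qw\phi_\theta+\tfrac14,\qquad\lambda_l\to0\ \text{ if }\ l\ge Qw\phi_\theta+\tfrac34.$$
Thus $\sum_l\lambda_l$ is within $1+o(1)$ of $Qw\phi_\theta^+$, and it is $o(1)$ when $w\phi_\theta^+=0$. Each output coordinate incurs an additional error of at most $d(d+1)B/Q+o(1)$. This is at most $2\epsilon/3$ for large $\beta$.

The number of heads is
$$2d^2Q|\Theta|\le2d^2Q\,(6d^4B^3/\epsilon+3)^d=(dB/\epsilon)^{O(d)}.\qquad∎$$

### B.5 Proof of Proposition 4.2

Put $\Lambda(t)=\log\sum_{i=1}^ne^{t(i-(n+1)/2)}$. Then $\Lambda'(0)=0$ and $\Lambda''(0)>0$.

Use one first-layer head for each of the $3d$ rows $u^\top$ of $W_K,W_Q,W_V$. It reads the key $(i-1)u$ from token $i$ and uses the query $\tau x_j$. It reads the scalar value $(i-\frac{n+1}2)/(\tau\Lambda''(0))$ from $e_i$. Its output at position $j$ is
$$\frac{\Lambda'(\tau u^\top x_j)}{\tau\Lambda''(0)},$$
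which tends uniformly to $u^\top x_j$ as $\tau\to0$.

The first layer therefore approximates $[W_KX;W_QX;W_VX]$. One second-layer head reads these blocks as its keys, queries and values. Uniform continuity on bounded sets gives error at most $\epsilon$ for small $\tau$. ∎

## References

- Amsel, Yehudai, Bruna (2024). On the benefits of rank in attention layers. arXiv:2407.16153.
- Babai, Nisan, Szegedy (1992). Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *JCSS*.
- Dvir (2009). On the size of Kakeya sets in finite fields. *JAMS*.
- Eldan, Shamir (2016). The power of depth for feedforward neural networks. *COLT*.
- Giannou et al. (2023). Looped Transformers as programmable computers. *ICML*.
- A. Hsu, Lai (2026). Training-free universal approximation by prompting random Transformers. arXiv:2608.09558.
- D. Hsu (2026). Lower bounds for one-layer transformers that compute parity. arXiv:2605.12171.
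- Hu, Liu, Zhang, Liu (2025). In-context algorithm emulation in fixed-weight Transformers. arXiv:2508.17550.
- Kane (2015). Small designs for path-connected spaces and path-connected homogeneous spaces. *Trans. AMS*.
- Kayal (2012). An exponential lower bound for the sum of powers of bounded degree polynomials. *ECCC*.
- Kozachinskiy (2024). Lower bounds on transformers with infinite precision. arXiv:2412.20195.
- Lin, Pinkus (1993). Fundamentality of ridge functions. *J. Approx. Theory*.
- Liu, Andoni, D. Hsu (2026). Fixed universal Transformers. arXiv:2605.31423.
- Meyer et al. (2025). Memory limitations of prompt tuning in Transformers. arXiv:2509.00421.
- Petrov, Torr, Bibi (2024a). When do prompting and prefix-tuning work? *ICLR*.
- Petrov, Torr, Bibi (2024b). Prompting a pretrained Transformer can be a universal approximator. *ICML*.
- Rajaraman, Sundaram, Tesfaye (2026). The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046.
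- Sanford, D. Hsu, Telgarsky (2024). One-layer transformers fail to solve the induction heads task. arXiv:2408.14332.
- Starr (1969). Quasi-equilibria in markets with non-convex preferences. *Econometrica*.
- Syed, Nambiar, Siegel (2026). Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.
- Wagstaff et al. (2022). Universal approximation of functions on sets. *JMLR*.
- Wang et al. (2023). Universality and limitations of prompt tuning. arXiv:2305.18787.
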